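\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\MA}[2]{\mathbf{MA}_{\mathit{#1}}^{#2}}
\newcommand{\Eval}[1]{\mathbf{Eval}^{#1}}
\newcommand{\Dom}{\mathbf{Dom}}
\newcommand{\adom}{\mathbf{adom}}
\newcommand{\Facts}{\mathbf{Facts}}
\newcommand{\ans}{\mathbf{ans}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\Rep}{\mathsf{U}}
\newcommand{\tup}[1]{\overline{#1}}
\newcommand{\PT}{\mathbf{P}}
\newcommand{\FP}{\mathbf{FP}}
\newcommand{\NP}{\mathbf{NP}}

\title{Finding Missing Answer Repairs without Unfoldings}
\author{Claude}
\date{Autonomous unpublished manuscript}

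\begin{document}
\maketitle

\begin{abstract}
Comer and Tannen proved that, for each fixed semi-positive datalog program, one can find in polynomial time a smallest set of insertions and deletions that makes a given tuple an answer, or report that none exists. We give a short, self-contained proof of this theorem. Their proof unfolds the program into a possibly infinite union of conjunctive queries with negation. Ours takes one instance on which the tuple is an answer and copies it over a fixed finite part of the database. The same argument applies to every fixed generic query that is preserved under extensions and can be evaluated in polynomial time.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We revisit the \emph{missing answer repair problem} of Comer and Tannen~\cite{CT26}. A tuple $\tup{a}$ is expected among the answers to a query $Q$ on a database instance $\bfI$, and the task is to put it there by inserting and deleting as few facts as possible. Any fact may be changed, and inserted facts may mention new constants. Our subject is the \emph{data complexity} of the problem, so the query and the schema are fixed. We first place the problem in context, and then describe the known proof of tractability and the part of it that we remove.

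\subparagraph*{View updates and database repairs.}
Adding a tuple to a query answer is a case of the view update problem~\cite{DB82,CFGLL12}, with the cost of an update counted as for cardinality repairs of inconsistent databases~\cite{LB07}. The opposite task, removing an answer with the fewest deletions, is $\NP$-hard for some fixed conjunctive queries~\cite{FGIM15}. The main theorem of~\cite{CT26} on data complexity says that adding an answer takes polynomial time for every fixed semi-positive datalog program~\cite[Corollary~5.8]{CT26}.

\subparagraph*{Missing answers and negation.}
Suppose that $\tup{a}$ is an answer on some instance $\bfJ$. If $Q$ is monotone, then inserting $\bfJ$ repairs every database. With negation this can fail, because facts already present may block the derivation of $\tup{a}$. For a semi-positive program, however, a blocking fact can mention only constants of $\bfJ$ and of the program. It is therefore enough to make $\bfI$ \emph{agree} with $\bfJ$ on the facts over those constants. The number of these facts does not depend on $\bfI$, and this observation is the basis of our proof.

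\subparagraph*{Contributions.}
We reprove the theorem in full, allowing recursion, constants, equalities, inequalities and negated extensional atoms (Corollary~\ref{cor:main}). The overall plan is due to Comer and Tannen: bound the size of a minimal repair by a constant, and then search exhaustively. They obtain the constant by defining the unfoldings of a program, invoking an unfolding theorem of Chaudhuri and Vardi~\cite{CV97} in a form extended to negation, bounding repairs for conjunctive queries with negation, and choosing an unfolding for each equivalence class of tuples.

We obtain the constant by overwriting, which makes the unfoldings, the imported theorem and the lemma on conjunctive queries unnecessary. We also merge their two genericity arguments into one numbering of the constants. Table~\ref{table:proofs} compares the proofs. Since overwriting does not refer to the syntax of the query, the proof covers all fixed generic queries that are preserved under extensions and have polynomial-time evaluation (Theorem~\ref{thm:main}). We do not treat the combined complexity results of~\cite{CT26}.

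\begin{table}[ht]
\centering
\small
\begin{tabular}{|p{3.6cm}|p{5.9cm}|p{4.2cm}|}
\hline
\textbf{Step} & \textbf{Comer and Tannen} & \textbf{This paper} \\
\hline
A bound for one tuple & Unfoldings (Def.~5.6), unfolding theorem (Thm.~5.7), bound for conjunctive queries (Lemma~5.3) & Overwrite with a witness, using preservation under extensions \\
\hline
A bound for all tuples & Equivalence classes (Cor.~5.8) & Number the constants \\
\hline
A finite search space & A second renaming (Claim~5.5) & Continue the numbering \\
\hline
The algorithm & Exhaustive search (Thm.~5.4) & The same \\
\hline
\end{tabular}
\caption{The two proofs. Statement numbers refer to the arXiv version of~\cite{CT26}.}
\label{table:proofs}
\end{table}

\subparagraph*{Related work.}
The proof in~\cite{CT26} is the only earlier proof of the theorem that we know. That paper also reduces the existence of a repair to satisfiability, by replacing the \emph{whole} database with a satisfying instance~\cite[Theorem~4.1]{CT26}. Overwriting is a local form of that replacement.

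Neither ingredient of the overwriting step is new in itself. Preservation of semi-positive datalog under extensions is classical; see Afrati, Cosmadakis and Yannakakis~\cite{ACY95} and Dawar and Sankaran~\cite{DS21}. Planting a fixed structure in a large one at small cost is a familiar device in property testing, used for example by Adler, K\"ohler and Peng~\cite{AKP21}. For graphs, Fomin, Golovach and Thilikos~\cite[Lemma~3]{FGT18} showed that editing edges to satisfy a fixed existential first-order sentence takes polynomial time. Their search is bounded by the number of quantifiers in the sentence, and does not cover recursion.

\section{Preliminaries}
\label{sec:prelim}
\subparagraph*{Basic notation and definitions.}
We take the set $\Dom$ of constants to be the positive integers, written in binary, and put $[n]=\{1,\dots,n\}$. Fix a finite schema $\Sigma$ of \emph{extensional} predicates, all of arity at most $m$. A \emph{fact} is an atom $R(\tup{b})$, where $R\in\Sigma$ and $\tup{b}$ is a tuple of constants. An \emph{instance} is a finite set of facts. For $D\subseteq\Dom$, the set of facts whose constants all lie in $D$ is $\Facts(D)$. Symmetric difference is written $\oplus$.

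A \emph{query} $Q$ of arity $k$ maps each instance $\bfI$ to a set $Q(\bfI)\subseteq\Dom^k$. It comes with a finite set $\adom(Q)$ of constants, and $\adom(Q,\bfI)$ consists of these together with the constants occurring in $\bfI$. We call $\bfJ$ a \emph{witness} for $\tup{a}$ if $\tup{a}\in Q(\bfJ)$. The problem $\Eval{Q}$ asks, given $\langle\bfI,\tup{a}\rangle$, whether $\tup{a}\in Q(\bfI)$.

\subparagraph*{Semi-positive datalog.}
A \emph{semi-positive datalog program} $P$ is a finite set of rules
\[
S(\tup{x}) \leftarrow \alpha_1,\dots,\alpha_\ell,
\]
where $S$ is an \emph{intensional} predicate, that is, one outside $\Sigma$. Each $\alpha_i$ is an intensional atom, an extensional atom, a negated extensional atom, an equality or an inequality, and may contain variables and constants. The constants occurring in $P$ form $\adom(P)$. One intensional predicate $\ans_P$ is the \emph{answer predicate}.

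A \emph{ground rule} on $\bfI$ is obtained from a rule of $P$ by substituting elements of $\adom(P,\bfI)$ for its variables. A \emph{derivation} on $\bfI$ is a finite sequence of such ground rules in which every intensional body atom is the head of an earlier rule, and every other body literal is true in $\bfI$. We have $\tup{a}\in P(\bfI)$ exactly when $\ans_P(\tup{a})$ is a head in some derivation on $\bfI$. This is the usual least fixpoint semantics~\cite{AHV95}.

\section{Formalizing the Missing Answer Problem}
\label{sec:ma}
We use the problems of~\cite{CT26}, but record an update as the single set of facts that it changes.

\begin{definition}[Repairs]
An \emph{update} is a finite set $\Rep$ of facts. Applied to $\bfI$, it inserts $\Rep\setminus\bfI$ and deletes $\Rep\cap\bfI$, producing $\bfI\oplus\Rep$. For a query $Q$, the update is a \emph{repair} for $\langle\bfI,\tup{a}\rangle$ if $\tup{a}\in Q(\bfI\oplus\Rep)$. A repair is \emph{minimal} if no repair has smaller cardinality.
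\end{definition}

\begin{definition}[The missing answer problems]
Fix a query $Q$. On input $\langle\bfI,\tup{a}\rangle$, the problem $\MA{min}{Q}$ asks for a minimal repair and $\MA{size}{Q}$ asks for its size; both must report when there is no repair. The problem $\MA{dec}{Q}$ asks whether there is a repair, and $\MA{bound}{Q}$ asks whether there is one within a size bound given in the input.
\end{definition}

A solution to $\MA{min}{Q}$ answers the other three problems, so we consider only $\MA{min}{Q}$.

\begin{definition}[Generic queries]
A query $Q$ is \emph{generic} if $Q(\rho(\bfI))=\rho(Q(\bfI))$ for every instance $\bfI$ and every permutation $\rho$ of $\Dom$ that fixes each element of $\adom(Q)$.
\end{definition}

For such $Q$ and $\rho$, the identity $\rho(\bfI\oplus\Rep)=\rho(\bfI)\oplus\rho(\Rep)$ gives
\begin{equation}
\label{eq:rename}
\Rep \text{ is a repair for } \langle\bfI,\tup{a}\rangle
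\quad\Longleftrightarrow\quad
\rho(\Rep) \text{ is a repair for } \langle\rho(\bfI),\rho(\tup{a})\rangle .
\end{equation}
Since $|\rho(\Rep)|=|\Rep|$, minimal repairs correspond to minimal repairs.

\section{Data Complexity}
\label{sec:data}
We now show that $\MA{min}{P}$ is in $\FP$ for every semi-positive program $P$. We begin with the property that makes overwriting possible.

\begin{definition}[Preservation under extensions]
A query $Q$ is \emph{preserved under extensions} if $Q(\bfK\cap\Facts(D))\subseteq Q(\bfK)$ for every instance $\bfK$ and every set of constants $D\supseteq\adom(Q)$.
\end{definition}

\begin{example}
\label{ex:triangle}
Let $\Sigma$ consist of one binary predicate $R$, and consider the program
\[
T(x,y)\leftarrow R(x,y),\lnot R(y,x)
\qquad\qquad
T(x,z)\leftarrow T(x,y),T(y,z)
\]
with answer predicate $T$. The triangle $\bfJ=\{R(1,2),R(2,3),R(3,1)\}$ is a witness for $\langle 1,1\rangle$, while $\bfJ\cup\{R(2,1)\}$ is not. But every instance that agrees with $\bfJ$ on the nine facts over $[3]$ is a witness. So at most nine changes make $\langle 1,1\rangle$ an answer in any database, however large.
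\end{example}

The next lemma collects three standard facts. We include their proofs so that the argument rests on no outside result.

\begin{lemma}
\label{lem:standard}
Every semi-positive datalog program $P$ is generic and preserved under extensions, and $\Eval{P}$ is in $\PT$.
\end{lemma}
\begin{proof}
A permutation $\rho$ fixing $\adom(P)$ pointwise maps derivations on $\bfI$ to derivations on $\rho(\bfI)$, and $\rho^{-1}$ maps them back. So $P$ is generic.

Let $\bfJ=\bfK\cap\Facts(D)$, where $D\supseteq\adom(P)$. A derivation on $\bfJ$ uses only constants in $D\cap\adom(P,\bfK)$. Every fact that it tests, positively or negatively, thus lies in $\Facts(D)$, where $\bfJ$ and $\bfK$ agree. So it is also a derivation on $\bfK$.

Finally, there are polynomially many ground rules on $\bfI$. Build a derivation by appending ground rules with new heads for as long as possible. This takes polynomial time, and by induction along any other derivation, the result contains all heads of that derivation.
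\end{proof}

\begin{theorem}
\label{thm:main}
If a query $Q$ is generic and preserved under extensions, and $\Eval{Q}$ is in $\PT$, then $\MA{min}{Q}$ is in $\FP$.
\end{theorem}
\begin{proof}
Let $k$ be the arity of $Q$, and choose $p\geq 0$ with $\adom(Q)\subseteq[p]$. Since $[p+k]^k$ is finite, there is a $d\geq p$ such that every tuple in $[p+k]^k$ that has a witness has one contained in $F=\Facts([d])$. Put $c=|F|$. These choices depend only on $Q$.

\emph{Rename.} Given $\langle\bfI,\tup{a}\rangle$, renumber its constants outside $[p]$ as $p+1,\dots,n$ in order of first appearance, reading $\tup{a}$ before $\bfI$. By~\eqref{eq:rename}, it suffices to solve the renamed input,\footnote{If there are no constants to renumber, take $n=p$. To translate a repair back, reverse the numbering on $[n]$, and send the constants above $n$ to distinct integers exceeding $p$ and all constants of the original input.} in which $\tup{a}\in[p+k]^k$ and $n$ is at most linear in the input size.

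\emph{Overwrite.} Suppose that a repair exists. Then $\tup{a}$ has a witness, and hence a witness $\bfJ\subseteq F$. Let
\[
\bfK=(\bfI\setminus F)\cup\bfJ .
\]
Since $\bfK\cap F=\bfJ$, preservation under extensions gives $\tup{a}\in Q(\bfK)$. So $\bfI\oplus\bfK$ is a repair, and it is contained in $F$. A minimal repair therefore has at most $c$ facts.

\emph{Search.} Such a repair mentions at most $mc$ constants outside $[n]$. Renumbering them as $n+1,n+2,\dots$ leaves $\bfI$ and $\tup{a}$ unchanged, so by~\eqref{eq:rename} some minimal repair is contained in $\Facts([n+mc])$. The algorithm tests whether $\tup{a}\in Q(\bfI\oplus\Rep)$ for each $\Rep\subseteq\Facts([n+mc])$ with $|\Rep|\leq c$. It returns a smallest $\Rep$ that passes, and reports that there is no repair if none does. There are $O(n^{mc})$ tests, each taking polynomial time.
\end{proof}

\begin{corollary}[Comer and Tannen~\cite{CT26}]
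\label{cor:main}
For every fixed semi-positive datalog program $P$, the problems $\MA{min}{P}$ and $\MA{size}{P}$ are in $\FP$, and $\MA{dec}{P}$ and $\MA{bound}{P}$ are in $\PT$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:standard}, Theorem~\ref{thm:main} applies to $P$.
\end{proof}

This completes the proof. As in~\cite{CT26}, the bound $c$ is built into the algorithm for the fixed query, so only its existence matters. The two proofs do, however, count different things: theirs counts the literals of an unfolding, and ours counts the possible facts over the constants of a witness. Neither count is always the smaller, but the first can be exponential in the size of the program while the second is $1$.

\begin{example}
Over the schema of Example~\ref{ex:triangle}, take the program with answer predicate $S_\ell$ and rules
\[
S_0(x)\leftarrow R(x,y)
\qquad\qquad
S_{i+1}(x)\leftarrow R(x,y),R(x,z),S_i(y),S_i(z)\quad(0\leq i<\ell).
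\]
Up to the names of variables it has one unfolding, with $3\cdot 2^\ell-2$ atoms, and this is the bound obtained from the proof in~\cite{CT26}. In our proof, $p=0$ and $k=1$, and the witness $\{R(1,1)\}$ gives $c=1$.
\end{example}

Theorem~\ref{thm:main} also reaches beyond semi-positive datalog. Rudolph and Thomazo~\cite{RT16} exhibit a polynomial-time query that is preserved under homomorphisms and is not expressible in datalog. Feder and Vardi~\cite{FV03} show that every semi-positive program preserved under homomorphisms is equivalent to a datalog program, so this query is not semi-positive either. It nevertheless satisfies our hypotheses, since preservation under homomorphisms implies both genericity and preservation under extensions. On the other hand, the preservation hypothesis cannot simply be dropped, unless $\PT=\NP$.

\begin{example}
The Boolean query stating that the directed graph $R$ is acyclic is generic and can be evaluated in polynomial time. Insertions never help to satisfy it, so its minimal repairs are the minimum feedback arc sets. Finding one is $\NP$-hard~\cite{Karp72}.
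\end{example}

\section{Concluding Remarks and Future Work}
\label{sec:conc}
For a fixed semi-positive program, missing answers are tractable because a witness can be written into any database with a bounded number of changes. The structure of the recursion plays no part in this bound.

Overwriting depends on the freedom to change every fact. If some relations are read-only, or if repairs must respect integrity constraints, the overwritten instance may be inadmissible, and it would be useful to know which such restrictions still allow a bounded overwrite. The degree of the polynomial also depends on the program, here as in~\cite{CT26}. Determining the best degree for natural classes of programs would require a finer analysis than exhaustive search.

\begin{thebibliography}{99}

\bibitem{AHV95}
S.~Abiteboul, R.~Hull, and V.~Vianu.
\emph{Foundations of Databases}. Addison-Wesley, 1995.

\bibitem{AKP21}
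I.~Adler, N.~K\"ohler, and P.~Peng.
On testability of first-order properties in bounded-degree graphs.
In \emph{SODA}, 2021. arXiv:2008.05800.

\bibitem{ACY95}
F.~Afrati, S.~S.~Cosmadakis, and M.~Yannakakis.
On Datalog vs.\ polynomial time.
\emph{J.\ Comput.\ Syst.\ Sci.}, 51(2):177--196, 1995.

\bibitem{CV97}
S.~Chaudhuri and M.~Y.~Vardi.
On the equivalence of recursive and nonrecursive Datalog programs.
\emph{J.\ Comput.\ Syst.\ Sci.}, 54(1):61--78, 1997.

\bibitem{CT26}
J.~Comer and V.~Tannen.
The complexity of finding missing answer repairs.
In \emph{ICDT}, LIPIcs 365, article 12, 2026. arXiv:2601.06764.

\bibitem{CFGLL12}
G.~Cong, W.~Fan, F.~Geerts, J.~Li, and J.~Luo.
On the complexity of view update analysis and its application to annotation propagation.
\emph{IEEE Trans.\ Knowl.\ Data Eng.}, 24(3):506--519, 2012.

\bibitem{DS21}
A.~Dawar and A.~Sankaran.
Extension preservation in the finite and prefix classes of first order logic.
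In \emph{CSL}, 2021. arXiv:2007.05459.

\bibitem{DB82}
U.~Dayal and P.~A.~Bernstein.
On the correct translation of update operations on relational views.
\emph{ACM Trans.\ Database Syst.}, 7(3):381--416, 1982.

\bibitem{FV03}
T.~Feder and M.~Y.~Vardi.
Homomorphism closed vs.\ existential positive.
In \emph{LICS}, 2003.

\bibitem{FGT18}
F.~V.~Fomin, P.~A.~Golovach, and D.~M.~Thilikos.
On the parameterized complexity of graph modification to first-order logic properties.
arXiv:1805.04375, 2018.

\bibitem{FGIM15}
C.~Freire, W.~Gatterbauer, N.~Immerman, and A.~Meliou.
The complexity of resilience and responsibility for self-join-free conjunctive queries.
\emph{Proc.\ VLDB Endow.}, 9(3):180--191, 2015.

\bibitem{Karp72}
R.~M.~Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{LB07}
A.~Lopatenko and L.~Bertossi.
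Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics.
In \emph{ICDT}, pages 179--193, 2007.

\bibitem{RT16}
S.~Rudolph and M.~Thomazo.
Expressivity of Datalog variants -- completing the picture.
In \emph{IJCAI}, pages 1230--1236, 2016.

\end{thebibliography}
\end{document}
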